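# ONE CONVERGENCE PROOF FOR THE CONVEX AND STRICTLY DIFFERENTIABLE CASES OF A DERIVATIVE-FREE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of García-Palomares and Rodríguez for derivative-free minimization with sufficient decrease. Suppose that the objective is bounded below and directionally differentiable and that the iterates are bounded. The theorem says that the stepsizes tend to zero and that the blocked points, at which every trial step fails, have a limit point. If the objective is convex near such a limit point, or strictly differentiable at it, then its directional derivatives there along the search directions are nonnegative. We obtain both cases from one chain of inequalities, without generalized derivatives. The same chain covers convergent sequences of directions and sums of a convex and a strictly differentiable function.

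**Key words.** derivative-free algorithm, sufficient decrease, convex function, strict differentiability

**AMS subject classifications.** 65K05, 90C56

## 1. Introduction

Consider the minimization of a possibly nonsmooth function $f:\mathbb R^n\to\mathbb R$ from its values alone. The algorithm of García-Palomares and Rodríguez [5] tries steps along finitely many directions and moves when one of them lowers $f$ sufficiently. If none does, the current point is *blocked* and the stepsizes shrink. Their main result [5, Theorems 3.2, 3.4, 3.5 and Corollary 3.3] assumes the conditions C1–C3 recalled below. It states that the stepsizes vanish, and that no search direction has a negative directional derivative at a limit of blocked points where $f$ is locally convex or strictly differentiable. The surveys [4, 7] describe the surrounding theory.

We know of two ways to prove the assertion about limit points.

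(i) In [5] the two cases have separate proofs. The convex case is argued by contradiction. One chooses in turn a negative slope, a step realizing half of it, and an index beyond which a quarter of it persists.

(ii) Following Audet and Dennis [2], one observes that the Clarke derivative is nonnegative along the search directions; see [10] and [4, Lemma 2.3] for sufficient decrease. This step is immediate, but it leaves the convex case still to be proved. One needs the theorems that a convex function is locally Lipschitz and that its Clarke and ordinary directional derivatives coincide [3, Propositions 2.2.6 and 2.2.7]. The second of these contains the interchange of limits that is the real content of the result.

Our aim is a direct argument for both cases at once. The test for sufficient decrease cannot see errors of order $o(\eta)$ in a step of length $\eta$. A strictly differentiable function may therefore be replaced by its linearization, which is convex. For a convex function, a failed short step bounds from below the slope of every longer step. We keep the longer step fixed and let the blocked points converge. No tolerances have to be chosen, and the only analytic fact needed about convex functions is continuity.

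The ingredients are classical. Comparison with a fixed step underlies both the proof of [5, Theorem 3.5] and Rockafellar's semicontinuity theorem for directional derivatives [9, Theorem 24.5]. It appears for a randomized method in [6, Theorem 4.1]. Konečný and Richtárik [8, Lemma 5] use convexity to lengthen a failed step at a fixed point, and our stepsize argument is arranged as in their Lemma 2. Absorbing the differentiable part parallels the sum rule for regular functions [3, Proposition 2.3.6]. Since the earlier proofs are already short, the saving is modest. It lies in the convex case and in the merging of the two cases. We claim no improvement for the stepsize argument or for the strictly differentiable case taken alone.

Section 2 collects the hypotheses. Section 3 states the algorithm and proves the theorem. Section 4, on which the proof does not depend, gives an extension and shows that two subsidiary statements of [5] need further hypotheses. Section 5 concludes.

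Our notation is that of [5]. Subscripts number vectors, superscripts number their components, and $e_1,\dots,e_n$ are the coordinate vectors. The symbol $o(\eta)$ stands for a quantity, of either sign, whose ratio to $\eta$ tends to zero.

## 2. Assumptions and the necessary condition

Let $\{x_i\}$ be the iterates and $\mathcal D=\{d_1,\dots,d_m\}$ the search directions. The conditions of [5] are the following.

**C1.** $f$ is bounded below.

**C2.** The limit $f'(x,d)=\lim_{\eta\downarrow0}(f(x+\eta d)-f(x))/\eta$ exists and is finite for all $x,d\in\mathbb R^n$.

**C3.** The sequence $\{x_i\}$ is bounded.

A point $x$ satisfies the *nonsmooth necessary condition* (NSNC) if

$$f'(x,d_j)\ge0\quad\text{and}\quad f'(x,-d_j)\ge0,\qquad j=1,\dots,m. \tag{2.1}$$

The function $f$ is *strictly differentiable* at $x$ if $\nabla f(x)$ exists and, for every $d$,

$$f(y+\eta d)-f(y)=\eta\,\nabla f(x)^Td+o(\eta)\qquad\text{as } y\to x,\ \eta\downarrow0. \tag{2.2}$$

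Both earlier proofs also rely on the following textbook facts [9, Theorems 10.1 and 23.1]. We prove them so that nothing has to be quoted.

**LEMMA 2.1.** *A real-valued convex function $g$ on an open ball $U\subset\mathbb R^n$ is continuous. If $y,\,y+\eta d\in U$ and $0<\sigma\le\eta$, then*

$$\frac{g(y+\eta d)-g(y)}{\eta}\ \ge\ \frac{g(y+\sigma d)-g(y)}{\sigma}. \tag{2.3}$$

*Proof.* Inequality (2.3) is the definition of convexity at the point $y+\sigma d=(1-\sigma/\eta)y+(\sigma/\eta)(y+\eta d)$.

For continuity at $z$, take a closed cube in $U$ centered at $z$. On it $g-g(z)$ is at most $\gamma$, its largest value at a vertex. If $z+u$ lies in the cube and $0<\sigma\le1$, then (2.3) gives $g(z\pm\sigma u)-g(z)\le\sigma\gamma$. Since $g(z)-g(z+\sigma u)\le g(z-\sigma u)-g(z)$, we get $|g(z+\sigma u)-g(z)|\le\sigma\gamma$. ∎

## 3. The algorithm and its convergence

### 3.1. The algorithm

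Each direction $d_j$ has a stepsize $h_i^j$ and a forcing function $\rho^j\ge0$, written $|o^j|$ in [5]. As in that paper, we assume throughout that $\rho^j(\eta)=o(\eta)$ and that for every $\epsilon>0$ there is a $\delta>0$ with

$$h_i^j\ge\epsilon\ \Longrightarrow\ \rho^j(h_i^j)\ge\delta. \tag{3.1}$$

An example is $\rho^j(\eta)=\eta^2$. We state Prototype Algorithm 3.1 of [5] without its stopping test.

**ALGORITHM A.**

*Data:* $0<\mu<1$ and $0<\lambda_s<1<\lambda_t$ with $\mu\lambda_t<1$; a point $x_1$; stepsizes $0<h_1^j\le\tau_1$.

*Iteration $i$:* Look for an index $j$ and a sign $\beta\in\{-1,1\}$ such that

$$f(x_i+\beta h_i^jd_j)-f(x_i)\le-\rho^j(h_i^j). \tag{3.2}$$

1. **If** there is such a pair, set $\tau_{i+1}=\tau_i$ and take any $x_{i+1}$ with $f(x_{i+1})\le f(x_i+\beta h_i^jd_j)$. Take $h_{i+1}^j\in[\lambda_s\tau_i,\lambda_t\tau_i]$. Each other stepsize is kept or is reset in this interval.
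2. **Otherwise** the iteration and the point $x_i$ are *blocked*. Set $x_{i+1}=x_i$ and $\tau_{i+1}=\mu\|h_i\|_\infty$, and take every $h_{i+1}^j\in[\lambda_s\tau_{i+1},\tau_{i+1}]$.

Lowering $\lambda_s$ only permits more runs, so we may suppose that $\lambda_s\tau_1\le h_1^j$ for all $j$. Both updates then preserve the bounds

$$0<\lambda_s\tau_i\le h_i^j\le\lambda_t\tau_i. \tag{3.3}$$

A *limit point of the blocked points* is the limit of $x_i$ along an infinite set of blocked iterations.

### 3.2. Convergence

The next two theorems together form the main result of [5].

**THEOREM 3.1.** *Under* C1, *infinitely many iterations of Algorithm* A *are blocked and $h_i\to0$. If* C3 *also holds, the blocked points have a limit point.*

*Proof.* During a run of consecutive unblocked iterations $\tau_i$ is constant. By (3.1)–(3.3), each iteration of the run lowers $f$ by at least a fixed $\delta>0$, so by C1 the run ends. Hence infinitely many iterations are blocked. Each of these gives $\tau_{i+1}\le\mu\lambda_t\tau_i$, and the others leave $\tau_i$ unchanged. Thus $\tau_i\to0$, and $h_i\to0$ by (3.3). Under C3 the blocked points form a bounded infinite sequence. ∎

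**THEOREM 3.2.** *Assume* C1 *and* C2, *and let $x$ be a limit point of the blocked points of Algorithm* A. *If $f$ is convex in a neighborhood of $x$, or strictly differentiable at $x$, then $x$ satisfies* (NSNC). *In the second case $\nabla f(x)=0$, provided that $\mathcal D$ spans $\mathbb R^n$.*

*Proof.* Put $g=f$ in the first case and $g(y)=\nabla f(x)^Ty$ in the second. In either case $g$ is convex on an open ball $U$ centered at $x$, and for every $d$ we have $g'(x,d)=f'(x,d)$ and

$$g(y+\eta d)-g(y)=f(y+\eta d)-f(y)+o(\eta)\qquad\text{as } y\to x,\ \eta\downarrow0. \tag{3.4}$$

Let $d=\pm d_j$, and fix $\eta>0$ with $x+\eta d\in U$. Let $y_k\to x$ be blocked points and let $\eta_k$ be their $j$th stepsizes, so that $\eta_k\to0$ by Theorem 3.1. For large $k$ we have $\eta_k\le\eta$ and $y_k,\,y_k+\eta d\in U$. Therefore

$$\frac{g(y_k+\eta d)-g(y_k)}{\eta}\ \ge\ \frac{g(y_k+\eta_kd)-g(y_k)}{\eta_k}\ \ge\ \frac{-\rho^j(\eta_k)+o(\eta_k)}{\eta_k}. \tag{3.5}$$

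The first inequality is (2.3). The second is (3.4) combined with the failure of (3.2). The right side tends to zero and $g$ is continuous, so

$$g(x+\eta d)\ge g(x). \tag{3.6}$$

This holds for all small $\eta>0$, whence $f'(x,d)=g'(x,d)\ge0$. In the second case (2.1) says that $\nabla f(x)$ is orthogonal to every $d_j$, which gives the last assertion. ∎

*Remark.* Condition C2 serves only to give meaning to $f'(x,d)$. Inequality (3.6) was obtained without it. When $f$ is convex on $\mathbb R^n$, the ball $U$ can be arbitrarily large, and (3.6) says that $x$ minimizes $f$ on each whole line $x+\mathbb Rd_j$.

## 4. Extensions and limitations

### 4.1. Variable directions and sums

The chain (3.5) treats one direction at a time and allows that direction to move.

**THEOREM 4.1.** *Assume* C1 *and* C2. *Let iteration $i$ of Algorithm* A *use directions $d_{i1},\dots,d_{im}$, and let the signs tested in* (3.2) *be either $\beta=\pm1$ throughout or $\beta=1$ throughout. Suppose that $x_i\to x$ and $d_{ij}\to d_j$ along an infinite set of blocked iterations. Suppose also that $f=f_1+f_2$ near $x$, with $f_1$ convex and $f_2$ strictly differentiable at $x$. Then $f'(x,\beta d_j)\ge0$ for each tested sign $\beta$.*

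*Proof.* Theorem 3.1 still applies, since its proof does not involve the directions. Put $g(y)=f_1(y)+\nabla f_2(x)^Ty$. Then $g$ is convex near $x$, and $f-g$ is strictly differentiable at $x$ with zero gradient. In particular $g'(x,\cdot)=f'(x,\cdot)$.

Along the given iterations write $y_k$, $\eta_k$, $u_k$ for $x_i$, $h_i^j$, $\beta d_{ij}$, and let $d=\beta d_j$. Split the step from $y_k$ to $y_k+\eta_ku_k$ into at most $n$ steps along the vectors $\pm e_l$. These have length $O(\eta_k)$ and start from points tending to $x$. By (2.2), each changes $f-g$ by $o(\eta_k)$. Hence (3.5) holds with $u_k$ in place of $d$. Since $y_k+\eta u_k\to x+\eta d$, continuity again gives (3.6), and the conclusion follows as before. ∎

*Remark.* This includes the one-sided Prototype Algorithm 4.1 of [5]. Suppose that $f$ is strictly differentiable at $x$ and that a fixed set $\mathcal D$ positively spans $\mathbb R^n$. Writing $-\nabla f(x)=\sum_j\nu_jd_j$ with $\nu_j\ge0$, we get $-\|\nabla f(x)\|^2=\sum_j\nu_jf'(x,d_j)\ge0$, so $\nabla f(x)=0$.

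### 4.2. Two statements that need further hypotheses

Theorem 4.1 of [5] asserts that $f'(x,d_j)\ge0$ when $f$ satisfies C2 and is merely Lipschitz near $x$. This fails even for fixed directions. Examples with negative directional derivatives at the limit are attributed to Audet in [5, section 3.1]; see [1] for related ones. Here is an explicit instance. Let

$$f(y)=\|y\|^2-\max\{0,\ |y^2|-2|y^1|\},\qquad y=(y^1,y^2)\in\mathbb R^2 .$$

This function is locally Lipschitz and satisfies C1 and C2. Take $\mathcal D=\{e_1,e_2\}$, $\rho^j(\eta)=\eta^2$, $\mu=1/4$, $\lambda_s=1/2$, and $\lambda_t=2$.

Start from $(\alpha,0)$, $\alpha>0$, with $\tau$ and both stepsizes equal to $2\alpha$. The current value is $\alpha^2$ and the trial values are $9\alpha^2,\alpha^2,5\alpha^2,5\alpha^2$, so the point is blocked. Set both stepsizes to the new value $\tau=\alpha/2$. Now $-e_1$ passes (3.2), and the algorithm may move to $(\alpha/4,0)$ and keep its stepsizes. This is the initial state with $\alpha/4$ in place of $\alpha$. The blocked points therefore tend to the origin, where $f'(0,e_2)=-1$.

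Corollary 3.6 of [5] asserts that the blocked points converge when only finitely many points satisfy (2.1). The free choice of $x_{i+1}$ allows this to fail. Let $n=1$, $\mathcal D=\{1\}$, and $f(y)=(y-1)^2(y+1)^2$, so that (2.1) holds only at $0$ and $\pm1$. Start at $1/\sqrt2$ and use rational parameters and stepsizes. At each unblocked iteration take $x_{i+1}=\pm(x_i+\beta h_i)$, with sign opposite to that of the latest blocked point, if there is one. This is allowed because $f$ is even.

All iterates are irrational, so by Theorems 3.1 and 3.2 they cannot be eventually constant. Hence unblocked iterations recur, and the blocked points change sign infinitely often. But $f(x_i)\le1/4$ gives $1/\sqrt2\le|x_i|\le\sqrt{3/2}$. Thus C3 holds and the blocked points do not converge.

Neither example affects the main result of [5].

## 5. Conclusion and final remarks

Under C1–C3, the convergence theorem of [5] follows from the geometric decay of $\tau_i$ and the chain (3.5). The strictly differentiable case is the convex case applied to a linear function, and neither case needs Clarke's calculus. The proof does not remove the known limitation of a finite search set. A nonsmooth convex function can be minimal along every search line through a point that is not a minimizer, as the Dennis–Woods function in [5, section 6] shows.

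## REFERENCES

[1] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[2] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Classics Appl. Math. 5, SIAM, Philadelphia, 1990.

[4] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Revisiting Theoretical Guarantees of Direct-Search Methods*, preprint, arXiv:2403.05322, version of March 2024.

[5] U. M. García-Palomares and J. F. Rodríguez, *New sequential and parallel derivative-free algorithms for unconstrained minimization*, SIAM J. Optim., 13 (2002), pp. 79–96.

[6] D. Greenstein and N. Hallak, *Achieving Directional-Stationarity from a Single Random Direction Step*, preprint, arXiv:2605.22045, 2026.

[7] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

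[8] J. Konečný and P. Richtárik, *Simple Complexity Analysis of Simplified Direct Search*, preprint, arXiv:1410.0390, 2014.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[10] L. N. Vicente and A. L. Custódio, *Analysis of direct searches for discontinuous functions*, Math. Program., 133 (2012), pp. 299–325.
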